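# Stationary FES-Cycling Without a Crank Sensor: Exact Conditions for a Known Quadriceps-Only Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—In cycling induced by functional electrical stimulation (FES), a measurement of the crank or leg position decides which muscle is stimulated. This paper asks whether that measurement is needed. The quadriceps-only cycle-rider model is considered with known analytic coefficients, nonnegative inputs that act without delay or saturation, and an unknown bounded disturbance. A randomized signal that uses no measurements can track any constant forward cadence, from every initial state, with probability one and with arbitrarily small ultimate position error, if and only if two conditions hold. The passive torque at the dead points must exceed the disturbance bound in magnitude, and the ratio of braking to driving torque must strictly increase along each stroke. For constant muscle gains, the second condition says that the seat is close enough for the knee angle to be acute at mid-stroke. If it fails, no signal of any intensity or frequency can reduce the worst-case error below a positive constant.

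## I. Introduction

FES-cycling is an established form of exercise for people with paralyzed legs [1]. Bellman, Cheng, Downey, and Dixon [2] modeled quadriceps-only cycling as a switched system in which the crank angle selects the active leg and neither leg has leverage at the two dead points. They gave sufficient conditions on the gains and the cadence for ultimately bounded tracking under sliding-mode feedback. Later studies treated cadence tracking [3], motor assistance [4], and saturation [5], and the crank encoder has been replaced by inertial sensors [6]. All of these designs measure the rider's motion. It appears not to have been asked whether switching by a clock can replace switching by the state.

Several known ideas bear on this question. Co-contraction of antagonist muscles supplies stiffness without feedback [7], [8]. In the closest work, Kino and coauthors give conditions on the muscle arrangement under which constant tensions bring a limb to a desired posture [9], [10]. Those results concern a fixed posture and constant inputs, and they leave open whether an unstable arrangement can be rescued by oscillatory inputs, as in vibrational control [11]. Parts can be oriented without sensors by planned [12] or random [13] actions, provided they may settle between actions. The Lavet stepping motor uses a passive torque to leave its dead points in a set direction. A pedaling crank, however, may be lightly damped, has no time to settle, and may be pushed backward at the dead points.

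In this paper, the question is answered for the model of [2] with known coefficients. Theorem 3 gives necessary and sufficient conditions for arbitrarily accurate sensorless position tracking from every initial state. They involve neither the cadence, the inertia, the damping, nor the direction of the passive torque at the dead points. Necessity is proved against all locally bounded signals, including oscillatory ones. Sufficiency is proved with a bounded random signal that never stimulates both legs at once. Its intensity depends on the required accuracy, and, unlike in [2], a quadriceps may be used to brake. The model is required to be known, and Remark 3 shows that this requirement cannot simply be dropped.

## II. Model

### A. Cycle-Rider Dynamics

The cycle and rider are described by

$$M(q)\ddot q+\tfrac12M'(q)\dot q^2+c(q)\dot q+G(q)+\tau_d(t)=B^R(q)\Omega^R(q)u^R+B^L(q)\Omega^L(q)u^L. \tag{1}$$

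Here $q$ is the crank angle, $M$ is the inertia, $B^R,B^L$ transfer knee torque to the crank, $\Omega^R,\Omega^L$ are the muscle gains, and $u^R,u^L\ge0$ are the quadriceps inputs. This is the model of [2] with the passive joint torque taken to be an elastic term plus a linear viscous term. The former is included with gravity in $G$, and the latter with bearing friction in $c$.

**Assumption 1.** The functions $M,c,G,\Omega^R,\Omega^L$ are known, real analytic, and $2\pi$-periodic, and all but $G$ are positive. The disturbance is an unknown measurable function of time with $|\tau_d|\le c_d$, where $c_d>0$ is known.

### B. Stroke Geometry

Let $l_t,l_s,l_c$ be the thigh, shank, and crank lengths. Let $D=(l_x^2+l_y^2)^{1/2}$ be the distance from the hip to the crank axis, where $l_x$ and $l_y$ are its horizontal and vertical components. The knee is assumed never to fold or straighten completely, i.e., $|l_t-l_s|<D-l_c$ and $D+l_c<l_t+l_s$.

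The angle $q$ is measured from the position where the right pedal is nearest the hip. By the law of cosines, the interior knee angles satisfy

$$\cos\phi^R=\alpha+\beta\cos q,\quad \cos\phi^L=\alpha-\beta\cos q,\qquad \alpha\triangleq\frac{l_t^2+l_s^2-D^2-l_c^2}{2l_tl_s},\quad\beta\triangleq\frac{Dl_c}{l_tl_s}.$$

The quadriceps extend the knee, so

$$B^R=\frac{d\phi^R}{dq}=\frac{\beta\sin q}{\sin\phi^R},\qquad B^L=\frac{d\phi^L}{dq}=-\frac{\beta\sin q}{\sin\phi^L}. \tag{2}$$

**Property 1.** Both transfer ratios have simple zeros at the dead points $0$ and $\pi$. On the *stroke* $(0,\pi)$, $B^R>0>B^L$, and on the stroke $(\pi,2\pi)$, $B^L>0>B^R$.

On each stroke, therefore, one leg drives (subscript $+$) and the other brakes (subscript $-$). The *braking ratio* is

$$\rho\triangleq-\frac{B_-\Omega_-}{B_+\Omega_+}>0.$$

It has finite limits at the ends of each stroke. The results are stated in terms of two conditions.

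**(C1)** $|G(0)|>c_d$ and $|G(\pi)|>c_d$.

**(C2)** $\rho$ is strictly increasing on each stroke.

**Proposition 1.** *If $\Omega^R$ and $\Omega^L$ are constant, then (C2) is equivalent to*

$$l_x^2+l_y^2+l_c^2<l_t^2+l_s^2. \tag{3}$$

*Proof:* By (2), on either stroke,

$$\frac{d}{dq}\ln\rho=\beta|\sin q|\left(\frac{\cos\phi^R}{1-\cos^2\phi^R}+\frac{\cos\phi^L}{1-\cos^2\phi^L}\right).$$

The function $y/(1-y^2)$ is odd and increasing on $(-1,1)$. The bracket therefore has the sign of $\cos\phi^R+\cos\phi^L=2\alpha$. ∎

Inequality (3) says that the knee angles are acute at $q=\pi/2$.

## III. Control Development

### A. Objective and Normalized System

The desired trajectory is $q_d=\omega t$, with $\omega>0$ and period $T\triangleq2\pi/\omega$. The error $e\triangleq\operatorname{dist}(q-q_d,2\pi\mathbb Z)$ ignores whole revolutions.

A *signal* is a nonnegative, measurable, locally bounded function $u=(u^R,u^L)$ of time alone. A *random signal* is drawn from a law that depends on neither the initial state nor the disturbance. It *achieves the ultimate bound* $d$ if, for every fixed initial state and disturbance,

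$$\limsup_{t\to\infty}e(t)\le d\quad\text{with probability one.}$$

For $d<\pi$, this implies that $q-q_d$ is bounded, so the mean cadence is exactly $\omega$.

In the coordinate $x\triangleq\int_0^q\sqrt M$, equation (1) becomes

$$\ddot x=-\gamma(x)\dot x+h(x,t)+b(x)\cdot u, \tag{4}$$

where

$$\gamma\triangleq\frac cM,\qquad h\triangleq-\frac{G+\tau_d}{\sqrt M},\qquad b=(b^R,b^L)\triangleq\frac{(B^R\Omega^R,B^L\Omega^L)}{\sqrt M}.$$

There are constants with $0<\gamma_0\le\gamma\le\gamma_1$ and $|h|\le h_1$. Let $\ell$, $x^*$, and $x_d$ be the images of $2\pi$, $\pi$, and $q_d$. Positions are taken modulo $\ell$, and $\rho$ is regarded as a function of $x$. The error $e_x\triangleq\operatorname{dist}(x-x_d,\ell\mathbb Z)$ is within constant factors of $e$. While $|b\cdot u|\le F$,

$$|\dot x(t)|\le e^{-\gamma_0t}|\dot x(0)|+(h_1+F)/\gamma_0. \tag{5}$$

All estimates below are uniform in the disturbance, and $C$ denotes a constant that may change from line to line.

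### B. Open-Loop Signals

A *pulse* is a bounded nonnegative input $\bar u(s)$ on a finite interval. It is *played at gain* $\lambda\ge1$ by applying $u(t)=\lambda^2\bar u(\lambda t)$. With $s=\lambda t$ and $w=\dot x/\lambda$, (4) reads

$$x'=w,\qquad w'=b(x)\cdot\bar u(s)-\gamma w/\lambda+h/\lambda^2. \tag{6}$$

Gronwall's inequality gives the following.

**Property 2.** For a fixed pulse and bounded initial values of $w$, solutions of (6) stay within $C/\lambda$ of the corresponding solutions of the *fast system* $x'=w$, $w'=b(x)\cdot\bar u(s)$.

A point $a$ inside a stroke is called *regular* if $\rho'(a)>0$. Under (C2), regular points are dense. For such a point, let $f_a$ be the force $b\cdot u$ produced by the positive constant inputs

$$u_-=N_a\triangleq\frac1{b_+(a)\rho'(a)},\qquad u_+=N_a\rho(a).$$

On the stroke containing $a$,

$$f_a(x)=N_ab_+(x)\big(\rho(a)-\rho(x)\big),\qquad f_a(a)=0,\quad f_a'(a)=-1. \tag{7}$$

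Its potential is $\Phi_a(x)\triangleq-\int_a^xf_a$. A *hold* at $a$ with gain $\lambda$ applies the force $\lambda^2f_a$. The deviation from rest at $a$ is measured by

$$z_a\triangleq(x-a,\ \dot x/\lambda).$$

A *transfer*, constructed in Proposition 3, is a pulse that moves the crank between two regular points.

Fix $\eta>0$ smaller than one eighth of each stroke length. Choose times $t_j=jT/n$ so that $x_d$ advances by less than $\eta$ on each $[t_j,t_{j+1}]$. Choose regular points $a_0,\dots,a_n$ with $|a_j-x_d(t_j)|<\eta$ and $a_n=a_0+\ell$. A *revolution at gain* $\lambda$ applies, on each $[t_j,t_{j+1}]$, a hold at $a_j$ followed by a transfer to $a_{j+1}$ that ends at $t_{j+1}$.

Finally, define

$$\mathcal A(r,\lambda)\triangleq\{\|(x-a_0,\dot x/\lambda)\|\le r\},\qquad\mathcal B(\delta)\triangleq\{|x|+|\dot x|\le\delta\}.$$

## IV. Stability Analysis

**Proposition 2 (hold).** *For each regular $a$ and $\kappa>1$, there are $r,C>0$ such that a hold at any sufficiently large gain $\lambda$, started from $\|z_a(0)\|\le r$, gives*

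$$\|z_a(t)\|\le\kappa e^{-\gamma_0t/4}\|z_a(0)\|+C/\lambda\qquad\forall t\ge0. \tag{8}$$

*Proof:* Write $z_a=(\xi,w)$, and let

$$V_L\triangleq\tfrac12w^2+\Phi_a(x)+\frac{\gamma_0}{2\lambda}\xi w.$$

Since $\dot\xi=\lambda w$ and $\dot w=\lambda f_a-\gamma w+h/\lambda$,

$$\dot V_L=-\Big(\gamma-\frac{\gamma_0}2\Big)w^2+\frac{\gamma_0}2\xi f_a-\frac{\gamma_0\gamma}{2\lambda}\xi w+\frac h\lambda\Big(w+\frac{\gamma_0\xi}{2\lambda}\Big).$$

By (7), $f_a=-\xi+O(\xi^2)$. Hence, on a small ball $\|z_a\|\le r_1$ and for large $\lambda$,

$$\kappa^{-1}\|z_a\|^2\le2V_L\le\kappa\|z_a\|^2,\qquad\dot V_L\le-\frac{\gamma_0}2V_L+\frac C\lambda\sqrt{V_L}.$$

Integration gives (8) as long as the solution remains in that ball. It does so when $\kappa r+C/\lambda<r_1$. ∎

A short hold contracts only slightly, so a transfer must not magnify deviations. This is arranged as in the matching of beams in linear optics [14].

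**Proposition 3 (transfer).** *For regular $a,a'$, there is a pulse with the following property. For each $\kappa>1$, there are $r,C>0$ such that, at any sufficiently large gain $\lambda$, a solution starting from $\|z_a\|\le r$ stays within $\eta$ of the segment joining $a$ to $a'$ and ends with*

$$\|z_{a'}\|\le\kappa\|z_a\|+C/\lambda. \tag{9}$$

*Proof:* Choose a monotone $C^2$ path $X(s)$ from $a$ to $a'$ with zero end velocities, and with $X''=0$ whenever $X$ is near a dead point. By Property 1, a bounded input to the driving or the braking leg produces $X''$ in the fast system. The resulting flow sends $(a,0)$ to $(a',0)$ and preserves area, so its derivative there lies in $SL_2(\mathbb R)$.

Appending the force $\nu^2f_{a'}$ for a fast time $s$ fixes $(a',0)$ and multiplies the derivative by

$$R_\nu(s)=\begin{bmatrix}\cos\nu s&\nu^{-1}\sin\nu s\\-\nu\sin\nu s&\cos\nu s\end{bmatrix}.$$

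The matrices $R_1(s)$, $s\ge0$, are all the rotations, and $R_\nu(\pi/(2\nu))$ has singular values $\nu$ and $1/\nu$. By the singular value decomposition, three such factors can make the total derivative the identity. The claims then follow from differentiability of the flow and Property 2. ∎

**Theorem 1.** *Suppose Assumption 1 and (C2) hold. There are $r_0,\lambda_0,C_0>0$ with the following property. For any $\lambda,\Lambda\ge\lambda_0$, there is a sequence of revolutions, the first at gain $\lambda$ and all but finitely many at gain $\Lambda$, under which every solution that lies in $\mathcal A(r_0,\lambda)$ at some time in $[0,t_1/2]$*

1. *satisfies $e_x\le3\eta$ from that time on, and*
2. *lies in $\mathcal A(C_0/\Lambda,\Lambda)$ at time $kT$ for all $k\ge k_1$, where $k_1$ does not depend on the solution.*

*If $\lambda=\Lambda$, the signal is $T$-periodic.*

*Proof:* At large gain, every hold lasts at least $t_1/4$, including the remainder of the first. Choose $\kappa>1$ with $\kappa^2e^{-\gamma_0t_1/16}<1$, and compose (8) and (9) over one revolution. This gives $\theta<1$ such that, for small $r_0$ and large $\lambda_0$,

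$$\|z_{a_n}\|_{\rm end}\le\theta^2\|z_{a_0}\|_{\rm start}+C/\lambda \tag{10}$$

whenever $\|z_{a_0}\|_{\rm start}\le r_0$ and $\lambda\ge\lambda_0$. On $[t_j,t_{j+1}]$, the position is within $\eta$ of the segment joining $a_j$ to $a_{j+1}$, whose endpoints are within $2\eta$ of $x_d(t)$. Thus $e_x\le3\eta$.

After each revolution, replace the gain $\lambda$ by $\max(\theta\lambda,\Lambda)$. This multiplies the deviation by at most $1/\theta$. If $\lambda_0$ is so large that $\theta r_0+C/(\theta\lambda_0)\le r_0$, the deviation at the start of each revolution remains at most $r_0$. The gain reaches $\Lambda$ in finitely many steps. Iterating (10) then gives the second claim with $C_0=2C/(1-\theta^2)$. ∎

*Remark 1.* Theorem 1 gives deterministic sensorless tracking from a suitable initial state. When (C2) fails, co-contraction does not stiffen the crank along the whole stroke, but rapid alternation of the legs might be expected to do so. The following theorem excludes this and every other open-loop remedy.

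**Theorem 2.** *Suppose Assumption 1 holds and (C2) fails. There is $\eta_0>0$ such that, for every random signal and every initial state, some disturbance gives $\limsup_{t\to\infty}e_x\ge\eta_0$ with probability one.*

*Proof:* *Step 1: a coordinate in which both muscles spread trajectories apart.* There are a compact interval $I$ inside a stroke and a smooth $\psi>0$ on $I$ such that

$$\psi''<0,\qquad b^R/\psi\ \text{ and }\ b^L/\psi\ \text{ are nondecreasing.} \tag{11}$$

To see this, first suppose $\rho'(x_0)<0$ at some point. Then $b_-'/b_-<b_+'/b_+$ at $x_0$. Choose $k$ strictly between these values and let

$$\psi=1+k(x-x_0)-(x-x_0)^2.$$

Near $x_0$, both derivatives $(b_\pm/\psi)'=(b_\pm/\psi)(b_\pm'/b_\pm-\psi'/\psi)$ are positive, so (11) holds.

Otherwise, $\rho$ is nondecreasing on each stroke and constant on some interval. By analyticity, it is constant on a whole stroke. Since $b_+$ is positive on that stroke and vanishes at its ends, $b_+''<0$ somewhere. There, $\psi=b_+$ satisfies (11).

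In the coordinate $y=\int dx/\psi$, equation (4) becomes

$$\ddot y=A(y)\dot y^2-\gamma\dot y+H(y)+f(y,t)-\frac{\tau_d}{\psi\sqrt M}, \tag{12}$$

where $A=-\psi'$, $H=-G/(\psi\sqrt M)$, and $f=b\cdot u/\psi$. By (11), $dA/dy=-\psi\psi''>0$, and $f$ is nondecreasing in $y$ for every signal.

*Step 2: separation at a rate independent of the signal.* Call *windows* the time intervals in which $x_d$ crosses the middle third of $I$, modulo $\ell$. They have a common length $T_0$.

Consider two solutions with the same signal and the same state at the start of a window. Let the first have $\tau_d=0$ and the second $\tau_d=-c_d$, and suppose both stay in $I$. Let $\xi=y_2-y_1$, and let subscripts indicate evaluation along these solutions. Then

$$A_2\dot y_2^2-A_1\dot y_1^2=(A_1\dot y_1+A_2\dot y_2)\dot\xi+(A_2-A_1)\dot y_1\dot y_2,\qquad\dot y_1\dot y_2\ge\tfrac12\dot y_1^2-\tfrac12\dot\xi^2.$$

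While $\xi\ge0$, the difference $A_2-A_1$ lies between two positive multiples of $\xi$. Completing the square in $\dot y_1$ therefore gives

$$(A_2-A_1)\dot y_1\dot y_2-\big(\gamma(y_2)-\gamma(y_1)\big)\dot y_1+H_2-H_1\ge-C_1\xi(1+\dot\xi^2).$$

Also $f_2\ge f_1$. Subtracting the two copies of (12) yields, while $\xi\ge0$,

$$\ddot\xi\ge p\,\dot\xi-C_1\xi+c_1c_d,\qquad p\triangleq A_1\dot y_1+A_2\dot y_2-C_1\xi\dot\xi-\gamma(y_2), \tag{13}$$

where $c_1,C_1>0$ depend only on the model, $I$, and $\psi$.

The first three terms of $p$ are time derivatives of bounded functions of $(y_1,y_2)$. Hence $m\triangleq\exp(-\int p)$, integrated from the start of the window, lies in $[1/C_2,C_2]$. The constant $C_2$ depends on neither the signal nor the velocities.

Initially $\xi=\dot\xi=0$. The signal is locally bounded, so (12) shows that $\xi$ immediately becomes positive. Suppose $\xi\le c_1c_d/(2C_1)$ throughout the window. Then (13) gives

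$$\frac{d}{dt}(m\dot\xi)\ge\frac{c_1c_d}{2C_2}$$

as long as $\xi\ge0$. Consequently $\xi$ keeps increasing, and it ends at no less than $c_1c_dT_0^2/(4C_2^2)$. In either case, $\max\xi\ge c_2c_d$ for a fixed $c_2>0$.

Choose $\eta_0<|I|/3$ with $2\eta_0/\min\psi<c_2c_d$. If both solutions had $e_x\le\eta_0$ throughout the window, they would stay in $I$ with $\xi<c_2c_d$. So at least one of them has $e_x>\eta_0$ at some time in the window.

*Step 3: choice of the disturbance.* On each window, set $\tau_d=0$ or $\tau_d=-c_d$ by an independent fair coin, and set $\tau_d=0$ elsewhere. For any fixed signal, the error exceeds $\eta_0$ in each window with conditional probability at least $1/2$, given the earlier coins. It therefore does so infinitely often, almost surely. By Fubini's theorem, some fixed coin sequence has this effect for almost every realization of the random signal. ∎

*Remark 2.* It remains to reach the set in Theorem 1 from an unknown state. A signal cannot detect success, so every attempt to capture a stray crank must leave an already captured crank on course. The next three propositions provide such an attempt.

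For these propositions, (C1) and (C2) are assumed. Near each dead point, $h$ then has a fixed sign and $|h|\ge h_0>0$. *Coasting* ($u=0$) from rest at a dead point gives, for small $t$,

$$h_0t^2/4\le|x(t)-x(0)|\le h_1t^2/2,\qquad|\dot x(t)|\le h_1t. \tag{14}$$

The direction of motion does not depend on the disturbance. Let $\sigma=\pm1$ be this direction at $x=0$.

The point $a_0$ is now chosen with $\sigma a_0>0$ and so close to $0$ that

$$\Phi_{a_0}(\sigma\eta)>\Phi_{a_0}(0). \tag{15}$$

This is possible because, by (7), the difference of the two sides is a positive multiple of $\int_0^{\sigma\eta}b_+(x)(\rho(x)-\rho(a_0))\,dx$. By (C2), this integral has a positive limit as $a_0\to0$ from the side $\sigma$.

The first proposition places a captured crank almost at rest at the dead point. Its quarter-period step is borrowed from delta-kick cooling [15].

**Proposition 4 (release).** *For each $\varepsilon\in(0,\eta)$ and all sufficiently large $\Lambda$, an input of duration at most $\varepsilon$ carries $\mathcal A(2C_0/\Lambda,\Lambda)$ into $\mathcal B(\varepsilon)$ while keeping $|x|\le2\eta$.*

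*Proof:* Transfer at gain $\Lambda$ from $a_0$ to a fixed regular point $a$ with $|a|<\varepsilon/2$. By (9), $x-a=O(1/\Lambda)$ and $\dot x=O(1)$.

Then hold at $a$ with gain $\mu=\sqrt\Lambda$ for a time $\pi/(2\mu)$. In the variables $\xi=x-a$ and $w=\dot x/\mu$, the initial values are $O(\mu^{-2})$ and $O(\mu^{-1})$, respectively. Both variables remain $O(\mu^{-1})$, so (6) becomes

$$\xi'=w,\qquad w'=-\xi+O(\mu^{-2}).$$

After the quarter period, $\xi=O(\mu^{-1})$ and $w=O(\mu^{-2})$. Hence $|x-a|+|\dot x|=O(1/\mu)$. ∎

**Proposition 5 (shake).** *For any $\delta\in(0,\eta)$ and $v_1>0$, there are $\varepsilon\in(0,\delta]$ and finitely many bounded inputs, each of duration at most $\delta$, such that:*

1. *each input carries $\mathcal B(\varepsilon)$ into $\mathcal B(\delta)$ while keeping $|x|\le\delta$;*
2. *every state is carried by one of the inputs into $\mathcal B(\delta)$ or to a speed greater than $v_1$.*

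*Proof:* The input of zero duration serves for states that already satisfy one of these alternatives. The other states lie in a compact set that excludes $(0,0)$. Solutions depend continuously on the initial state, uniformly in the disturbance. It is therefore enough to find, for each state $(x_0,v)\ne(0,0)$, an arbitrarily short input with two properties:

- the solution from $(x_0,v)$ ends with speed at least $v_1+1$;
- the solution from $(0,0)$ keeps $|x|\le\delta/2$ and ends in $\mathcal B(\delta/2)$.

A *kick* of size $J$ is the input $u^L=J/t'$, $u^R=0$, applied for a time $t'$. As $t'\to0$, its effect tends to $(x,\dot x)\mapsto(x,\dot x+Jb^L(x))$, uniformly on bounded sets, and the position moves by $O(t')$.

*Case 1: $x_0$ is not a dead point.* A large, sufficiently short kick works, since $b^L(x_0)\neq0=b^L(0)$.

*Case 2: $x_0$ is a dead point and $v\ne0$.* Coast for a small time $t$, and then kick with $J=t^{-3/2}$. The zeros of $b^L$ are simple, so the first solution acquires a speed of exact order $t^{-1/2}$. By (14), the second has position $O(t^2)$ and speed $O(t^{1/2})$.

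*Case 3: $(x_0,v)=(x^*,0)$.* Coast for a small time $t$. Then apply $u^L=\lambda^2$, $u^R=0$ for a time $S/\lambda$, where $\lambda=v_0/t^2$.

For either solution, let $t^2Y$ be the displacement from its dead point, and let $k$ be the derivative of $b^L$ at that point. In the fast time $s\in[0,S]$, the velocity is $\dot x=v_0Y'$. For fixed $v_0$ and $S$, (6) and (14) give, as $t\to0$,

$$Y''=kY+o(1),\qquad h_0/4\le|Y(0)|\le h_1/2,\qquad Y'(0)=o(1).$$

At $0$, $k<0$, so the position is $O(t^2)$ and the speed is at most $v_0(h_1\sqrt{|k|}/2+o(1))$. At $x^*$, $k>0$, so the final speed is at least

$$v_0\Big(\tfrac14h_0\sqrt k\sinh(\sqrt kS)-o(1)\Big).$$

Choose $v_0$ small, then $S$ large, and then $t$ small. ∎

The last proposition uses the classical fact that growing stiffness acts as damping after a change of time.

**Proposition 6 (ramp).** *Let $I$ be a compact interval strictly between $0$ and $a_0$, and let $v_2>0$. There are an arbitrarily short input and a gain $\lambda_1\ge\lambda_0$ such that the input carries $\{x\in I,\ |\dot x|\le v_2\}$ into $\mathcal A(r_0,\lambda_1)$ while keeping $|x|\le2\eta$.*

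*Proof:* Consider the pulse with force $(1-s)^{-2}f_{a_0}$ for $0\le s\le S<1$. In the time $\zeta=-\ln(1-s)$, the fast system is

$$x_{\zeta\zeta}+x_\zeta=f_{a_0}(x),\qquad x_\zeta=(1-s)w.$$

The energy $\frac12x_\zeta^2+\Phi_{a_0}(x)$ does not increase. By (7) and (15), its maximum on $I\times\{0\}$ is below the values of $\Phi_{a_0}$ at both $0$ and $\sigma\eta$. Solutions starting from $I\times\{0\}$ thus remain between $0$ and $\sigma\eta$.

The only equilibrium in this region is $(a_0,0)$, and it is asymptotically stable. By LaSalle's principle and compactness, the solutions converge to it uniformly. Fix $S$ so that they end with $\|(x-a_0,(1-S)w)\|\le r_0/2$.

Play this pulse at a large gain $\lambda$. Initially $|w|\le v_2/\lambda$, so continuous dependence and Property 2 give the result with $\lambda_1=\lambda/(1-S)$. ∎

**Theorem 3.** *Let Assumption 1 hold and let $\omega>0$. Every ultimate bound $d>0$ is achieved by some random signal if and only if (C1) and (C2) hold.*

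*When they hold, the signal can be a sequence of blocks drawn independently from a finite list that depends on $d$. It is bounded and satisfies $u^Ru^L=0$. The probability that $e$ exceeds $d$ at any time after $t$ decays exponentially in $t$, uniformly over disturbances and over initial states of bounded speed.*

*Proof:* If (C1) fails at a dead point $q^*$, then $\tau_d=-G(q^*)$ keeps a crank at rest there under every input. Necessity of (C2) is Theorem 2.

For sufficiency, it is enough to obtain the bound $4\eta$ on $e_x$, since $\eta$ is arbitrarily small.

*Step 1: constants.* The following choices are made in order.

1. Take $\tau\le t_1/10$ so small that (14) holds up to time $2\tau$ and $2h_1\tau^2<|a_0|/2$. Let $I\triangleq\{h_0\tau^2/8\le\sigma x\le3|a_0|/4\}$.
2. By (14), take $\delta<\min(\tau,\eta)$ so that coasting from $\mathcal B(\delta)$ keeps $|x|\le\eta$ on $[0,2\tau]$ and $x\in I$ on $[\tau,2\tau]$.
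3. Take $v_1$ with $v_1e^{-2\gamma_1\tau}-2h_1\tau\ge\ell/\tau$. A crank that starts coasting faster than $v_1$ then completes a turn during $[\tau,2\tau]$.
4. Take the shakes and $\varepsilon$ from Proposition 5, and then $\Lambda\ge\lambda_0$ and the release from Proposition 4. Let $\mathcal A_1\triangleq\mathcal A(C_0/\Lambda,\Lambda)$ and $\mathcal A_2\triangleq\mathcal A(2C_0/\Lambda,\Lambda)$.
5. Let $F$ bound $|b^R|u^R+|b^L|u^L$, over all positions, during a revolution at gain $\Lambda$. Put $\bar v\triangleq(h_1+3F)/\gamma_0$ and $\mathcal K\triangleq\{|\dot x|\le\bar v+2\}$.
6. Let $v_2$ bound the speeds reached from $\mathcal K\cup\mathcal A_2$ during the release, any shake, and a subsequent coast of length $2\tau$. Take a finite set $\mathcal T\subset[\tau,2\tau]$ that comes within $|I|/(2v_2)$ of every point of $[\tau,2\tau]$.
7. Take a ramp of duration at most $\tau$, and its gain $\lambda_1$, from Proposition 6.

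*Step 2: blocks.* A block starts at a multiple of $T$. It begins with the release, one of the shakes, a coast whose length lies in $\mathcal T$, and the ramp. These four stages take at most $5\tau\le t_1/2$. The block then joins the revolutions given by Theorem 1 for the gains $\lambda_1$ and $\Lambda$. It lasts $(k_1+k_2)T$ in total, where $k_1$ is enlarged if necessary so that the last $k_2$ revolutions have gain $\Lambda$.

There are finitely many blocks, say $N$. For large $k_2$ they have three properties.

**(a)** *Every block carries $\mathcal A_2$ into $\mathcal A_1$ with $e_x\le3\eta$.* The four stages lead successively into $\mathcal B(\varepsilon)$, $\mathcal B(\delta)$, $\{x\in I,\ |\dot x|\le v_2\}$, and $\mathcal A(r_0,\lambda_1)$. Meanwhile $|x|\le2\eta$ and $|x_d|\le\eta$. Theorem 1 applies afterward.

**(b)** *For every state in $\mathcal K$ and every disturbance, some block ends in $\mathcal A_1$.* Choose the shake that Proposition 5 assigns to the state reached after the release. If the shake ends in $\mathcal B(\delta)$, every coast ends in $I$. Otherwise the coasting crank passes the midpoint of $I$ during $[\tau,2\tau]$, so it is in $I$ at some time in $\mathcal T$. Proposition 6 and Theorem 1 then apply.

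**(c)** *Every block changes the speed from any value $v$ to at most $\bar v+\frac12\max(v-\bar v,0)+\frac12$.* By (5), the final speed is at most $e^{-\gamma_0k_2T}(v+C)+\bar v$, where $C$ is independent of $k_2$. This gives (c) for large $k_2$. By the choice of $\bar v$, and with $C$ enlarged, the same estimate holds for any input whose components are at most three times those of the block.

*Step 3: removal of overlap.* In each block, replace $u$ by

$$\tilde u=\big(2\chi u^R,\ 2(1-\chi)u^L\big),$$

where $\chi$ is a square wave that takes the values $0$ and $1$ for equal times. As its frequency grows, $\int_0^t(\tilde u-u)\to0$ uniformly over the block.

Speeds from $\mathcal K\cup\mathcal A_2$ are bounded by (5). Integration by parts therefore gives $\int_0^tb(x)\cdot(\tilde u-u)\to0$ uniformly along these solutions. By Gronwall's inequality, the solutions under $\tilde u$ converge to those under $u$, uniformly in the initial state and the disturbance. At a sufficiently high frequency, (a) and (b) hold with $\mathcal A_2$ in place of $\mathcal A_1$ and $4\eta$ in place of $3\eta$. Property (c) is unchanged.

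*Step 4: randomization.* Draw the blocks independently and uniformly. By (c), the state lies in $\mathcal K$ at the start of every block after the first $k_0$, where $k_0$ depends only on a bound for the initial speed. By (b), each later block ends in $\mathcal A_2$ with conditional probability at least $1/N$, given the earlier draws. By (a), $e_x\le4\eta$ forever once this has happened.

The probability of a violation after block $k_0+k$ is thus at most $(1-1/N)^k$. ∎

**Corollary 1.** *Under Assumption 1 with constant muscle gains, random signals achieve every positive ultimate bound if and only if*

$$\min\big(|G(0)|,|G(\pi)|\big)>c_d\qquad\text{and}\qquad l_x^2+l_y^2+l_c^2<l_t^2+l_s^2.$$

*Proof:* Combine Theorem 3 with Proposition 1. ∎

*Remark 3.* Arbitrary accuracy is impossible for any seat position if the muscle gains carry unknown time-varying factors in $[1-\delta,1+\delta]$, for a fixed $\delta\in(0,1)$. To see this, repeat Step 2 of Theorem 2 on any compact interval inside a stroke. For the second solution, also multiply the driving gain by $1+\delta$ and the braking gain by $1-\delta$. With $\xi=x_2-x_1$ and $\Gamma'=\gamma$, equation (4) gives, for some $c_3>0$,

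$$\frac d{dt}\big[\dot\xi+\Gamma(x_2)-\Gamma(x_1)\big]\ge(c_3\delta-C|\xi|)(u^R+u^L)+c_3c_d-C|\xi|.$$

If $|\xi|$ stays below a small constant, the right side is at least $c_3c_d/2$. Two integrations then give $(1+CT_0)\max|\xi|\ge c_3c_dT_0^2/4$. Thus $\max|\xi|$ has a positive lower bound independent of the signal, and Step 3 of Theorem 2 applies.

*Remark 4.* Randomness is needed for the uniformity in Theorem 3. For a fixed signal and disturbance, the map from an initial angle at rest to $q(t)$ is a continuous circle map of degree one, so it is onto. At every time, some initial angle therefore has $e(t)=\pi$.

## V. Numerical Example

No experiment is reported. The conditions are instead evaluated for an illustrative rider with identical legs, constant muscle gains, $l_t=l_s=0.50$ m, and $l_c=0.17$ m. The knees remain bent for $D<0.83$ m, whereas (3) requires $D<0.686$ m. At $D=0.65$ m, the interior knee angle ranges from about $57^\circ$ to $110^\circ$, and (C2) holds. At $D=0.75$ m, Theorem 2 applies.

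To evaluate (C1), neglect joint elasticity and place each segment's center of mass on its axis. Its weight can then be divided between its end joints. The hip shares do not move and the pedal shares cancel, which leaves a mass $m_k$ at each knee.

At a dead point, the two legs turn rigidly about the hip, in opposite directions, at the rates $l_c/(D\mp l_c)$ per unit crank angle. Multiplying these rates by the horizontal offsets of the knees from the hip gives

$$|G(0)|=|G(\pi)|=m_kg\,l_c\frac{l_y}D\left(\sqrt{\frac{l_t^2}{(D-l_c)^2}-\frac14}-\sqrt{\frac{l_t^2}{(D+l_c)^2}-\frac14}\right).$$

For $m_k=5.5$ kg, $D=0.65$ m, and $l_y=0.16$ m, this is about $1.3$ N·m. Both conditions then hold for $c_d\le1.2$ N·m, whether the crank axis is above or below the hip. If the axis is level with the hip, (C1) fails.

## VI. Conclusion

For a known quadriceps-only cycle-rider model, two conditions decide whether a randomized clock can replace the crank sensor in arbitrarily accurate position tracking from every initial state. The first says that the disturbance cannot hold the crank at a dead point, and any feedback controller needs it as well. The second says that the braking ratio increases along each stroke. For constant muscle gains it is a Pythagorean inequality between the seat distance, the crank, and the leg.

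The impossibility result holds with no limit on intensity, so it also holds under saturation. The positive result establishes existence only. Its signals may exceed physiological intensities, they rely on an instantaneous muscle response, and they regulate position and mean cadence but not instantaneous speed. The best accuracy attainable without a sensor under an intensity limit and activation dynamics remains open.
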